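# How Large Is a Moderate Box? BOXSTEP with Independently Perturbed Cuts

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The Perturbed Problem and the Method
3. The Local Problem: counting cuts
4. The Global Problem: counting boxes
5. Limitation: boxes that are too large
6. Application: unperturbed problems
7. Conclusion

## 1. Introduction

This paper determines, in a model with noisy data, which box sizes make the BOXSTEP method efficient. The idea is simple. Suppose that a concave function is the minimum of a huge number of affine pieces, whose slopes have $\ell_1$-norm at most $L$. A cutting plane algorithm confined to a box of half-width $\beta$ can only meet pieces that are within $2\beta L$ of the minimum at the center. Now suppose that the intercepts carry independent noise of scale $\sigma$, say exponential noise. Then only about $e^{2\beta L/\sigma}$ pieces can be expected to come that close, however many there are in all. In a box of size about $\sigma/L$ the algorithm must finish quickly, because it runs out of cuts.

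Hogan, Marsten and Blankenship [1] based BOXSTEP on experiment. They found that the box size controls the number of subproblem solutions per box, and that this number does not appear to grow near the optimum. They also found that a "moderate" box beats both a tiny one and an infinite one. We ask what "moderate" means and whether these findings can be proved.

Our setting is a linear program with $m$ inequalities, posed in an $n$-dimensional cube of side $\delta$. The subproblem returns a most violated cut. The data are arbitrary, except that every cut has its own independent perturbation, with hazard rate at most $1/\sigma$. We prove that, with high probability, BOXSTEP finds an **exact** optimum of the perturbed problem after at most

$$\frac{\delta}{\beta}\,e^{2\beta L/\sigma}$$

subproblem solutions, apart from a factor $n^3$ and logarithms. The bound involves no condition number, and it holds however ties in the master problem are broken.

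For exponential and similar noise we also prove that the exponent is right up to a constant factor, provided $n$ is at least of order $(\beta L/\sigma)^2$. Consequently, if $\delta L/\sigma$ is polynomial in $n$ and $m\le 2^n$, the basic method has a polynomial guarantee precisely when

$$\frac{\delta}{n^{O(1)}}\;\le\;\beta\;\le\;O(\log n)\,\frac{\sigma}{L}.$$

Boxes and their variants are standard in column generation and stochastic programming, and their convergence is well understood [2, 3, 4]. We know of no earlier polynomial bound on their number of cuts for general problems, with or without noise. Kelley's method [5], which uses no box, can take exponentially many steps [6]. The polynomial bounds for level and proximal bundle methods [7, 8] use a quadratic stabilizer and concern approximate solutions.

Our model belongs to the smoothed analysis of Spielman and Teng [9]. Kelner and Spielman [10], and recently Bach, Black, Huiberts and Kafer [11], put exponential-type noise on right-hand sides in order to count simplex pivots. The probabilistic fact in our first paragraph comes from the work of Miller, Peng, Vladu and Xu [12] on graph clustering.

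Section 2 states the model. Sections 3 and 4 bound the number of cuts per box and the number of boxes. Section 5 gives the lower bound. Section 6 shows that the algorithm can supply the noise itself when the subproblem admits weighted sampling and counting. Section 7 lists what remains open.

## 2. The Perturbed Problem and the Method

Let $Q\subset\mathbb R^n$ be an axis-parallel cube of side $\delta$. Let $K\neq\emptyset$ and $J$ be disjoint finite index sets, and put

$$v(y)=\min_{k\in K}\,(f^k-\xi_k+g^ky),\qquad w(y)=\min_{j\in J}\,(p^j-\xi_j+q^jy). \tag{2.1}$$

The problem is

$$(P)\qquad v^*=\max_{y\in Y}v(y),\qquad Y=\{y\in Q\mid w(y)\ge0\},$$

where $Y=Q$ if $J$ is empty. When $K$ has one element, $(P)$ is the dual problem of ordinary column generation with bounded prices, and the numbers $p^j-\xi_j$ are the column costs.

The data $f^k,g^k,p^j,q^j$ are fixed and arbitrary, subject to $\|g^k\|_1\le L$ and $\|q^j\|_1\le L$. The random variables $\xi_i$, $i\in K\cup J$, are independent, and each satisfies

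$$\Pr(\xi_i>t+s)\ \ge\ e^{-s/\sigma}\Pr(\xi_i>t)\qquad(t\in\mathbb R,\ s\ge0). \tag{2.2}$$

The exponential, Laplace, logistic and Gumbel laws of scale $\sigma$ all qualify. This hazard rate condition also appears in online learning [13]. It implies that $\xi_i$ falls in any given interval of length $s$ with probability at most $s/\sigma$.

A **call** at $y\in Q$ is one solution of the subproblem. If $y\notin Y$, it returns a piece attaining the minimum in $w(y)$. Otherwise it returns a piece attaining the minimum in $v(y)$. In the first case [1] allows any violated constraint, whereas we require a most violated one.

**BOXSTEP with outer approximation**

**Step 1:** Take $y^1\in Y$, one piece of $v$, a size $0<\beta\le\delta$ and a tolerance $\varepsilon\ge0$. Set $t=1$.

**Step 2a:** Load the master problem with any of the pieces known so far, including at least one piece of $v$.

**Step 2b:** Maximize $z$ over $y\in Q$ with $\|y-y^t\|_\infty\le\beta$, requiring the loaded pieces of $v$ to be at least $z$ and those of $w$ to be at least $0$. Let $(\bar y,\bar z)$ be any optimal solution.

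**Step 2c:** Make a call at $\bar y$. If $\bar y\notin Y$ or $v(\bar y)<\bar z-\varepsilon$, load the returned piece and repeat Step 2b. Otherwise set $y^{t+1}=\bar y$.

**Step 3:** If $v(y^{t+1})\le v(y^t)+\varepsilon$, output $y^t$. Otherwise increase $t$ and return to Step 2a.

Our upper bounds remain true if each new center is replaced by a better point of $Y$, for instance by a line search, whose own cost we do not count. The starting point and all other choices may depend on the noise.

Throughout, $0<\alpha<1$ is a failure probability and

$$m=|K|+|J|+2n,\qquad \rho=\frac{\delta L}{\sigma},\qquad \kappa=\frac{\beta L}{\sigma},\qquad\lambda=\frac\beta\delta .$$

The logarithmic factors are collected in

$$\Lambda_1=n\ln(1+\rho)+\ln\frac2\alpha,\qquad \Lambda_2=(n+4)\ln m+\ln\frac{1+\rho}{\alpha\lambda}.$$

## 3. The Local Problem: counting cuts

We first count the pieces that are nearly minimal at one fixed point. For exponential variables the following lemma is essentially in [12]. We include the proof under (2.2).

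**Lemma 1:** Let $X_i=\xi_i-a_i$ for finitely many constants $a_i$, and let $\Delta\ge0$. Let $M$ be the number of indices with $X_i\ge\max_lX_l-\Delta$. Then for every integer $r\ge1$,
$$\Pr(M>r)\le(1-e^{-\Delta/\sigma})^r .$$

**Proof:** We may assume that there are more than $r$ indices. The $X_i$ are almost surely distinct. Fix a set $S$ of $r$ indices, condition on the variables outside $S$, and let $x$ be the largest of these.

The set $S$ holds the $r$ largest values with conditional probability $\prod_{i\in S}\Pr(X_i>x)$. If also $M>r$, then all the values in $S$ lie in $(x,x+\Delta]$. By (2.2), this has conditional probability at most
$$(1-e^{-\Delta/\sigma})^r\prod_{i\in S}\Pr(X_i>x).$$
Take expectations and sum over $S$. Exactly one $S$ holds the $r$ largest values, so the expected products add up to one. Q.E.D.

The boxes that the method visits depend on the noise, so we need a statement about all boxes at once. Say that a piece of $v$ or $w$ *meets* a box if it attains the corresponding minimum in (2.1) somewhere in the box.

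**Theorem 1:** Under (2.2), with probability at least $1-\alpha$, every box of half-width $\beta$ centered in $Q$ meets at most $r=\lceil e^{2\kappa+1}\Lambda_1\rceil$ pieces of $v$ and at most $r$ pieces of $w$. On this event every local problem takes at most $10\,e^{2\kappa}\Lambda_1$ calls.

**Proof:** Divide $Q$ into $\lceil\rho\rceil^n\le(1+\rho)^n$ equal cubes, and call their centers *grid points*. Every point of $Q$ is within $\ell_\infty$-distance $\sigma/(2L)$ of a grid point. Hence each box lies within distance $\beta+\sigma/(2L)$ of some grid point $u$.

The function $v$ and all its pieces are $L$-Lipschitz in this norm. So if piece $k$ attains the minimum at a point $y$ of the box, then
$$f^k-\xi_k+g^ku\ \le\ v(u)+2L\|y-u\|_\infty\ \le\ v(u)+(2\kappa+1)\sigma .$$
By Lemma 1, the probability that more than $r$ pieces satisfy this inequality at a fixed $u$ is at most $\exp(-re^{-2\kappa-1})\le e^{-\Lambda_1}$. The same holds for $w$. Summing over both functions and all grid points gives $2(1+\rho)^ne^{-\Lambda_1}=\alpha$.

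Every call in a box, except the last, returns a piece that meets the box and is not yet loaded. Thus there are at most $2r+1$ calls. Since $\Lambda_1\ge\ln2$, this is at most $10e^{2\kappa}\Lambda_1$. Q.E.D.

The bound does not depend on the number of pieces or on the position of the box.

## 4. The Global Problem: counting boxes

Write $\gamma(y)=v^*-v(y)$ and $\gamma_t=\gamma(y^t)$, and let $y^*$ be optimal. As in the convergence proof of [1], the point $(1-\lambda)y^t+\lambda y^*$ is feasible for the local problem. Therefore
$$\gamma_{t+1}\le(1-\lambda)\gamma_t+\varepsilon. \tag{4.1}$$

For $\varepsilon>0$ this is enough. Since $\gamma_1\le L\delta$, the gap is at most $2\varepsilon/\lambda$ after $\lceil\lambda^{-1}\ln(1+\beta L/\varepsilon)\rceil$ boxes. Every further box but the last gains more than $\varepsilon$. So there are at most $2+\lambda^{-1}(2+\ln(1+\beta L/\varepsilon))$ boxes, and the resulting bound on calls is independent of $m$.

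Exact termination needs another argument. The slopes are not perturbed, so edges may be arbitrarily close to flat, and the second-best vertex may have an arbitrarily small gap. We show that the positive gaps of the vertices nevertheless fall into $n+1$ ranges that are short on a logarithmic scale, and that BOXSTEP leaves any stretch between two ranges in one step. Playing geometric decrease against a shortage of scales is familiar from Radzik's analysis of the discrete Newton method [14].

Consider the polyhedron
$$H=\{(y,z)\mid y\in Y,\ z\le v(y)\}\subset\mathbb R^{n+1}.$$
It is defined by $m$ inequalities $s_i(y,z)\ge0$. The *slacks* $s_i$ are the functions $f^k-\xi_k+g^ky-z$, the functions $p^j-\xi_j+q^jy$, and $L$ times the slacks of the $2n$ bounds defining $Q$. Put
$$\eta=\min\{L\delta,\ \alpha\sigma/m^{n+2}\}.$$

**Lemma 2:** With probability at least $1-\alpha$, every slack at every vertex of $H$ is either zero or at least $\eta$.

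**Proof:** The gradients of the slacks are not random. Fix a set $B$ of $n+1$ slacks with independent gradients, and let $x_B$ be the point where they vanish. Fix $i\notin B$. Then $s_i(x_B)$ is an affine function of the noise. There are three cases.

a) If $i\in K\cup J$, then $\xi_i$ occurs in $s_i(x_B)$ with coefficient $-1$.

b) If $i$ is a bound and the opposite bound belongs to $B$, then $s_i(x_B)=L\delta\ge\eta$.

c) Suppose that $i$ is a bound on $y_l$ and that neither bound on $y_l$ belongs to $B$. Write $\nabla s_i=\sum_{b\in B}c_b\nabla s_b$. In coordinate $l$ the left side is $\pm L$. On the right only indices in $K\cup J$ contribute, and their gradients have entries of size at most $L$. So one of them has $|c_b|\ge1/(n+1)$. The function $s_i-\sum_bc_bs_b$ is constant in $(y,z)$ and equals $s_i(x_B)$. Hence $\xi_b$ occurs in $s_i(x_B)$ with coefficient $c_b$.

In cases a) and c), condition on all the other noise variables. In every case we obtain
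$$\Pr\bigl(0<s_i(x_B)<\eta\bigr)\le(n+1)\eta/\sigma .$$
There are at most $m^{n+2}/(n+1)!$ pairs $(B,i)$, and every vertex is some $x_B$. Q.E.D.

**Lemma 3:** Suppose that $Y\ne\emptyset$ and that the conclusion of Lemma 2 holds. With $\varepsilon=0$, BOXSTEP stops at an optimal solution after at most $2(n+1)\Lambda_2/\lambda$ boxes.

**Proof:** First we locate the gaps of the vertices. By linear programming duality there are a set $I$ of at most $n+1$ indices and numbers $\mu_i>0$ such that, identically,
$$v^*-z=\sum_{i\in I}\mu_is_i(y,z).$$
These slacks vanish at $(y^*,v^*)$. Hence $0\le s_i(y,v(y))\le2L\delta$ for $i\in I$ and $y\in Y$.

Every vertex of $H$ has the form $(u,v(u))$. If $\gamma(u)>0$, choose the index $i\in I$ with the largest $\mu_i$ among those whose slack at this vertex is nonzero. Then
$$\eta\mu_i\ \le\ \gamma(u)\ \le\ 2(n+1)L\delta\,\mu_i. \tag{4.2}$$
Extend these ranges downward by defining
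$$A_i=[\,\lambda\eta\mu_i,\ 2(n+1)L\delta\,\mu_i\,]\qquad(i\in I).$$
We have $2(n+1)\le m^2$ and $L\delta/\eta\le(1+\rho)m^{n+2}/\alpha$. So the ratio of the endpoints of $A_i$ is at most $e^{\Lambda_2}$. By (4.1), each $A_i$ contains at most $1+\Lambda_2/\lambda$ of the numbers $\gamma_t$.

Next suppose that $\gamma_t>0$ lies in no $A_i$. Let $\gamma^-$ be the largest vertex gap not exceeding $\gamma_t$. We claim that
$$\gamma_{t+1}\le\gamma^-. \tag{4.3}$$
The only recession direction of $H$ points straight down. The point $(y^t,v(y^t))$ is therefore a convex combination of vertices $(u,v(u))$, with weights $\theta_u$, and $\gamma_t=\sum_u\theta_u\gamma(u)$.

Call a vertex *poor* if $\gamma(u)>\gamma_t$. A poor vertex satisfies (4.2) for some $i$. Since $\gamma_t\notin A_i$, it follows that $\gamma_t<\lambda\eta\mu_i\le\lambda\gamma(u)$. The poor vertices thus have total weight at most $\lambda$. Replace each of them by $y^*$ in the combination. The resulting point lies in $Y$ and within distance $\lambda\delta=\beta$ of $y^t$. By concavity its gap is at most $\gamma^-$. This proves (4.3).

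Finally, the complement of $\bigcup_iA_i$ in $(0,\infty)$ consists of at most $n+2$ intervals, and none contains a vertex gap. By (4.3), each contains at most one $\gamma_t$. By (4.1), the method stops exactly at the first box with $\gamma_t=0$. The number of boxes is therefore at most
$$(n+1)(1+\Lambda_2/\lambda)+(n+2)+1\ \le\ 2(n+1)\Lambda_2/\lambda,$$
where we used $\Lambda_2>3$. Q.E.D.

**Theorem 2:** Assume (2.2) and take $\varepsilon=0$. With probability at least $1-2\alpha$, every run of BOXSTEP from a point of $Y$ solves $(P)$ exactly in at most
$$20(n+1)\Lambda_1\Lambda_2\cdot\frac{\delta}{\beta}\,e^{2\beta L/\sigma} \tag{4.4}$$
calls. In particular, if $\rho\ge2$ and $\alpha$ is fixed, the choice $\beta=\sigma/(2L)$ gives $O\bigl(n^3\rho\ln(m\rho)\ln\rho\bigr)$ calls.

**Proof:** The events of Theorem 1 and Lemma 2 hold together with probability at least $1-2\alpha$. Multiply the bounds of Theorem 1 and Lemma 3. For $\beta=\sigma/(2L)$ we have $(\delta/\beta)e^{2\kappa}=2e\rho$. Q.E.D.

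The function $(\delta/\beta)e^{2\beta L/\sigma}$ decreases up to $\beta=\sigma/(2L)$ and increases afterwards. Notice that Theorem 2 holds even if old cuts are discarded whenever the box moves.

## 5. Limitation: boxes that are too large

Without a line search, growth like $\delta/\beta$ is unavoidable. A linear function with positive coefficients on $[0,\delta]^n$, started at the origin, already needs that many boxes. We now show that exponential growth in $\kappa$ is unavoidable too.

In this section the noise variables are identically distributed and satisfy, besides (2.2),
$$\Pr(|\xi_i|>t\sigma)\le2e^{-t}\qquad(t\ge0). \tag{5.1}$$
The four laws named in section 2 have this property.

**Theorem 3:** Let $h\ge1$ be an integer with $8400h\le\beta L/\sigma$ and $18h^2\le n$. There are data with $Q=[0,\delta]^n$, $|K|=1$ and $|J|\le18h2^h$ for which the following holds with probability at least $0.95$. The origin is feasible, and BOXSTEP started there makes at least $1.99^h/4$ calls in its first box, for any $\varepsilon\ge0$. Every master problem in that box has a unique solution.

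The example is a binary counter, in the tradition of Klee and Minty [15]. Each cut must recognize the leading bits of the counter. Testing those bits one by one would multiply the norms of the slopes by about $h$ and leave only $\sqrt\kappa$ in the exponent. We therefore store each prefix as a word of an error-correcting code.

**Proof:** Rescale so that $\sigma=\beta=1$. Then $L\ge8400h$, and the first local problem is posed in $[0,1]^n$.

*The code.* By Hoeffding's inequality, a Hamming ball of radius $2h$ covers at most a fraction $e^{-h}$ of $\{0,1\}^{8h}$. Greedy selection therefore gives $2^h$ words at mutual distance at least $2h$. Represent each word by its set of (position, symbol) pairs. In this way we assign to every binary string $u$ of length $1,\dots,h$ a set $S_u\subset\{1,\dots,16h\}$ such that
$$|S_u|=8h,\qquad |S_{u'}\setminus S_u|\ge2h\quad\text{for distinct }u,u'\text{ of equal length}.$$

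*The variables.* For $l=1,\dots,h$ in turn, list a bit $x_l$, its complement $\bar x_l$, and a register $r_{l,1},\dots,r_{l,16h}$. These are the first $h(16h+2)\le n$ coordinates of $y$. For the empty string put $\Gamma_\emptyset=0$. For $u$ of length $l\ge1$ put
$$\Gamma_u(y)=\frac2h\sum_{i\in S_u}(1-r_{l,i}).$$

*The constraints.* A *rule* with target $y_i$, gate $\Gamma$ and weight $W$ is the constraint
$$W\bigl(\tfrac12+\Gamma(y)-y_i\bigr)-\xi\ \ge\ 0,$$
with its own noise variable $\xi$. Its *violation* is the negative of the left side. We use the following rules, where $l=1,\dots,h$ and $u$ ranges over the strings of length $l-1$.

| Rule | Target | Gate | Weight |
|---|---|---|---|
| counting rule $C_u$ | $x_l$ | $\Gamma_u$ | $96h+24l$ |
| wiring rule, one for each $l$ | $\bar x_l$ | $4(1-x_l)$ | $400h$ |
| wiring rule, for each $i\notin S_{u0}$ | $r_{l,i}$ | $\Gamma_u+4(1-x_l)$ | $400h$ |
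| wiring rule, for each $i\notin S_{u1}$ | $r_{l,i}$ | $\Gamma_u+4(1-\bar x_l)$ | $400h$ |

There are at most $18h2^h$ rules. Their slopes have $\ell_1$-norm at most $400h(1+16+4)\le L$. Every gate is nonnegative on $[0,1]^n$ and involves only variables that precede its target.

*The objective.* The single piece of $v$ has slope $g=(\theta,\theta^2,\dots,\theta^n)$. Polytopes defined by coordinate bounds and subsets of the rules have only finitely many possible edge directions $d$, whatever the intercepts. Choose $\theta>0$ so small that $\|g\|_1\le L$ and that $gd$ has the sign of the first nonzero entry of $d$ for each of these directions. Then each master problem has a unique solution, namely its lexicographically largest feasible $y$.

*The master solutions.* Let $E$ be the event that $|\xi|\le12h$ for every rule. By (5.1), $E$ fails with probability at most $36h2^he^{-12h}<0.001$. Assume $E$ until the final count.

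Every weight is at least $96h$, so every rule reads $y_i\le\Gamma(y)+c$ with $3/8\le c\le5/8$. In particular the origin is feasible. The master solution is computed one coordinate at a time: $y_i$ is the smallest of $1$ and the bounds $\Gamma(y)+c$ of the loaded rules with target $y_i$. Call a rule *idle* if $\Gamma(y)\ge1$. An idle rule is neither violated nor binding.

The loaded counting rules determine a *current path* of strings. Start with $u_0=\emptyset$. Put $u_l=u_{l-1}1$ if $C_{u_{l-1}}$ is loaded, and $u_l=u_{l-1}0$ if it is not.

*Claim.* Suppose that the call at the master solution $y$ does not return a wiring rule. Then the violated counting rules are exactly the unloaded $C_u$ with $u$ on the current path. The violation of such a rule, whose noise we denote by $\xi_u$, is
$$\pi(u)=48h+12(|u|+1)+\xi_u .$$

To prove the claim, note that no counting rule has violation above $60h+12h=72h$. By the hypothesis, no wiring rule does either. So every wiring rule, loaded or not, satisfies
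$$y_i\ \le\ \Gamma(y)+\tfrac12+\tfrac{72h+12h}{400h}\ \le\ \Gamma(y)+\tfrac34. \tag{5.2}$$

We show by induction on $l$ that $\Gamma_{u_l}(y)=0$, while $\Gamma_u(y)\ge1$ for all other strings of length $l$. This is trivial for $l=0$. Assume it for $l-1$. Then $C_{u_{l-1}}$ is the only rule with target $x_l$ that is not idle.

a) If it is not loaded, then $x_l=1$, and (5.2) gives $\bar x_l\le3/4$.

b) If it is loaded, then $x_l\le5/8$. The rule with target $\bar x_l$ is idle, so $\bar x_l=1$.

In both cases the rules for register $l$ that are built from $S_{u_l}$ have gate zero, and its other rules are idle. Hence $r_{l,i}=1$ for $i\in S_{u_l}$, and (5.2) gives $r_{l,i}\le3/4$ for the other $i$. Therefore $\Gamma_{u_l}(y)=0$, and any other string $u$ of length $l$ has $\Gamma_u(y)\ge\frac2h\cdot2h\cdot\frac14=1$. This completes the induction.

Counting rules off the path are thus idle, and loaded rules are satisfied. An unloaded counting rule on the path has target value $1$ and gate $0$, so its violation is $\pi(u)>0$. The claim follows.

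*Forcing the cuts.* Call a string $u$ of length $h-1$ *good* if $|\xi_a|<6$ for each of its $h$ prefixes $a$, including $\emptyset$ and $u$. Then $\pi$ increases strictly along these prefixes. We show that the first box cannot end before $C_u$ is loaded.

Call $a$ a *0-prefix* of $u$ if $a0$ is a prefix of $u$, and a *1-prefix* if $a1$ is. Suppose that neither $C_u$ nor the counting rule of any 0-prefix is loaded, as is true at the start. Let $b$ be the shortest 1-prefix whose counting rule is not loaded, or let $b=u$ if there is none. The prefixes of $u$ on the current path are then exactly the prefixes of $b$.

If the next call returns a wiring rule, the box continues and no counting rule is added. Otherwise the claim shows that $C_b$ is violated. The box again continues, and the call returns some $C_a$ with $a$ on the path and $\pi(a)\ge\pi(b)$. Proper prefixes of $b$ have smaller $\pi$, and $b$ is not a 0-prefix. So $a$ is not a 0-prefix. Our supposition therefore persists, and the box continues, until $C_u$ is loaded.

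*The count.* Let $Z$ be the number of good strings, and let $q=\Pr(|\xi|<6)\ge0.995$. Then $\mathbb EZ=2^{h-1}q^h\ge1.99^h/2$.

Two strings with exactly $i$ common prefixes are both good with probability $q^{2h-i}$. Two independent uniform strings have exactly $i$ common prefixes with probability $2^{-i}$ for $1\le i<h$. They have $h$ common prefixes with the remaining probability $\sum_{i\ge h}2^{-i}$. Hence
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{i\ge1}(2q)^{-i}=\frac1{2q-1}\le\frac1{0.99}.$$
Chebyshev's inequality gives $\Pr(Z<\mathbb EZ/2)<0.041$. So with probability at least $0.95$, the event $E$ holds and $Z\ge1.99^h/4$. Each good string costs a call. Q.E.D.

We can now say which boxes are moderate.

**Corollary:** Let the noise be independent and identically distributed, satisfying (2.2) and (5.1). Let $\delta,\beta,L,\sigma$ depend on $n$, with $\beta\le\delta$ and $\delta L/\sigma\le n^{O(1)}$. Run BOXSTEP with $\varepsilon=0$ and no line search. The following are equivalent.

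a) Some polynomial in $n$ bounds the number of calls, with probability at least $0.9$, for all data with $m\le2^n$ and all feasible starting points.

b) $\delta/\beta\le n^{O(1)}$ and $\beta L/\sigma=O(\log n)$.

**Proof:** Theorem 2 with $\alpha=0.05$ shows that b) implies a). If $\delta/\beta$ is not polynomially bounded, the linear example at the start of this section contradicts a). If $\kappa/\ln n$ is unbounded, apply Theorem 3 with $h=\lfloor\min\{\kappa/8400,\sqrt{n/18}\}\rfloor$. Along a subsequence $h/\ln n\to\infty$ and $m\le2^n$, which again contradicts a). Q.E.D.

## 6. Application: unperturbed problems

Perturbing each of exponentially many columns independently appears impractical, a point made recently in [16]. For some subproblems, however, the noise can be generated on demand. Theorem 2 then yields a guarantee for arbitrary data.

Let $Y=Q$ and $v_0(y)=\min_{k\in K}(f^k+g^ky)$, with $\|g^k\|_1\le L$. Define
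$$Z(y)=\sum_{k\in K}e^{-(f^k+g^ky)/\sigma},\qquad P_y(k)=\frac{e^{-(f^k+g^ky)/\sigma}}{Z(y)}.$$
Assume that, in exact real arithmetic, we can compute $Z(y)$ and draw a piece from $P_y$. An example is a shortest path subproblem in an acyclic network whose arc costs are affine in $y$. One backward pass computes $Z(y)$, and one forward pass draws a path.

We use the Poisson representation of Gumbel noise, as in A\* sampling [17]. It is kept consistent from one $y$ to the next in the manner of Dombry, Engelke and Oesting [18].

Give each $k$ an independent Poisson process of rate one on $(0,\infty)$, and let $E_k$ be its first point. The variables $\xi_k=-\sigma\ln E_k$ are independent Gumbel variables of scale $\sigma$, and
$$f^k-\xi_k+g^ky=\sigma\ln\frac{E_k}{P_y(k)}-\sigma\ln Z(y).$$
A call at $y$ must therefore find the Poisson point $(k,x)$ that minimizes $x/P_y(k)$. Put $\tau=e\Lambda_1$ and
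$$R(y)=\{(k,x)\mid 0<x\le\tau P_y(k)\}.$$

**Sampled call at $y$**

**Step A:** Draw a Poisson number of pairs, with mean $\tau$. For each pair, draw $k$ from $P_y$ and then $x$ uniformly from $(0,\tau P_y(k)]$.

**Step B:** Discard the new pairs that lie in $R(y')$ for some earlier call $y'$. Store the others.

**Step C:** Among the stored pairs in $R(y)$, choose one minimizing $x/P_y(k)$. Return the piece with intercept $f^k+\sigma\ln x$ and slope $g^k$. If there is no such pair, report failure.

**Theorem 4:** Under the assumptions of this section, let $0<\zeta\le L\delta$ and put
$$\sigma=\frac{\zeta}{2\ln(4m/\alpha)},\qquad\beta=\frac{\sigma}{2L},\qquad\varepsilon=0 .$$
For any data, with probability at least $1-3\alpha$, BOXSTEP with sampled calls outputs a $\zeta$-optimal point for $v_0$ within the number of calls (4.4), plus one call for the initial piece. For fixed $\alpha$ this is $O(n^3L\delta/\zeta)$, apart from factors polylogarithmic in $m$ and $L\delta/\zeta$.

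**Proof:** Step A produces a Poisson process of rate one on $R(y)$. At any time, the explored part of each process $k$ is an initial interval determined by the history. By lack of memory, the unexplored parts are, given the history, independent Poisson processes of rate one. Steps A and B therefore reveal one fixed family of processes with the correct law. If $R(y)$ contains a point, it contains the minimizer of $x/P_y(k)$. Step C then answers the call correctly for the perturbed function $v$.

Let $u$ be a grid point within distance $\sigma/(2L)$ of $y$. Passing from $u$ to $y$ changes the numerator and the denominator of $P_u(k)$ by factors of at most $e^{1/2}$ each. So $P_y(k)\ge P_u(k)/e$, and $R(y)$ contains the set $\{(k,x)\mid 0<x\le\Lambda_1P_u(k)\}$. This set has no Poisson point with probability $e^{-\Lambda_1}$. Summing over grid points, the probability that any call fails is at most $\alpha/2$.

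By (5.1), all $|\xi_k|$ are at most $\zeta/2$, except with probability at most $\alpha/2$. Then $|v-v_0|\le\zeta/2$ everywhere, so a maximizer of $v$ is $\zeta$-optimal for $v_0$. Now apply Theorem 2, with $\rho=2(L\delta/\zeta)\ln(4m/\alpha)\ge2$. Q.E.D.

The ellipsoid method has a better dependence on $\zeta$. The interest of Theorem 4 is that only the pricing step has changed. The master problem is still the linear program of [1], and any of its optimal solutions may be used.

## 7. Conclusion

When the cuts carry independent noise of bounded hazard rate, a box whose size is about the ratio of noise to slope makes outer approximation polynomial in $n$, $\log m$ and $\delta L/\sigma$. For exponential-type noise, enlarging that box by more than a logarithmic factor forfeits the guarantee. These are worst-case statements about the underlying data, and they are not a fit to the running times reported in [1]. Three questions remain.

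**Correlated noise:** Perturbing the costs of the original variables in a Dantzig-Wolfe decomposition makes the intercepts dependent. Our theorems do not cover this case, and counting pieces cannot do so. The function $-\sum_i|y_i-c_i|$ has $2^n$ pieces meeting at $c$, however $c$ is perturbed.

**The constant in the exponent:** Theorems 1 and 3 agree that the exponent is linear in $\beta L/\sigma$, but their constants are far apart.

**Line searches:** The lower bound for large boxes concerns the first box, so a line search between boxes cannot help there. Our lower bound for small boxes assumes that there is no line search. We do not know how far a line search extends the range of efficient sizes downward.
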